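# Exact Solution of Almost All Large Integer Separated Continuous Linear Programs with Non-degenerate Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider separated continuous linear programs whose controls must be non-preemptive schedules of indivisible operations. We treat high multiplicity job shops with holding costs, and general processing networks with positive initial stocks. The network is fixed and its costs are non-degenerate, which excludes finitely many hyperplanes. For all but a vanishing fraction of large instances, and for all large multiples of any one instance, every optimal schedule stays within a constant of the fluid solution. Moreover, an optimal schedule is obtained from a finite list by repeating one cycle in each interval of the fluid solution. These instances are therefore solved exactly in a bounded number of arithmetic operations, and the optimal cost of $N$ copies of an order is eventually a quasi-polynomial in $N$. The proof gives no bound on the size of the list. One fixed job shop shows that dropping non-degeneracy, or admitting the exceptional instances, can make the problem PSPACE-complete.

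**Key words.** Continuous Linear Programming, Integer Programming, Job Shop, Fluid Approximation

## 1. Introduction

Anderson [1] proposed to schedule a large job shop by treating its jobs as a fluid. With linear data this leads to the separated continuous linear program

$$
\text{SCLP}\qquad
\begin{aligned}
V(\rho)=\max\ &\int_0^T (T-t)\,c'u(t)\,dt\\
\text{s.t. }&\int_0^t Gu(s)\,ds+x(t)=\alpha+at,\\
&Hu(t)=\mathbf 1,\qquad x(t),u(t)\ge0,\quad t\in[0,T],
\end{aligned}
\tag{1}
$$

with boundary data $\rho=(T,\alpha)$. Pullan [15] proved strong duality for SCLP. Weiss [16] showed that its solutions are described by finite sequences of bases, each valid on a polyhedral cone of boundary data, and gave a simplex algorithm to find them.

The fluid problem is a means to schedule the actual jobs, and much work has gone into rounding its solution. For the makespan see Bertsimas and Gamarnik [2], Bertsimas and Sethuraman [4], and Dai and Weiss [8]. For holding costs the closest result to ours is that of Bertsimas, Gamarnik and Sethuraman [3]. They schedule $N$ copies of an order within $O(N)$ of the optimal cost, which is of order $N^2$.

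Rounding does not tell us what an optimal schedule looks like. An error of order $N$ leaves room for a schedule to stray from the fluid by $\sqrt N$. It is not even clear that an optimal schedule has a description of length polynomial in $\log N$.

For static integer programs such questions have classical answers. Gomory [13] showed that when the right hand side lies deep inside the cone of an optimal basis, the integer optimum is the linear optimum plus a periodic correction. Cook, Gerards, Schrijver and Tardos [6] bounded the distance between the two optima. Neither result gives what we need, since the number of integer variables in a schedule grows with the horizon. Exact high multiplicity algorithms, such as that of Goemans and Rothvoss [12] for parallel machines, do not cover flow through buffers.

We prove a counterpart of these two classical results for the following problem. There are machines $i=1,\dots,I$, buffers $k=1,\dots,K$ and activities $j=1,\dots,J$. Activity $j$ occupies machine $i(j)$ for an integer time $m_j\ge1$. It removes $G_j^-\in\mathbb Z_+^K$ from the buffers when it starts and delivers $G_j^+\in\mathbb Z_+^K$ when it ends. Each machine has an idling activity with $m_j=1$, $G_j^\pm=0$ and $c_j=0$. The initial stock is $\alpha\in\mathbb Z_+^K$, and $a\in\mathbb Z_+^K$ arrives per unit time. The vector $c$ is rational. Put $G=G^--G^+$, and let $H_{ij}=m_j$ if $i=i(j)$ and $H_{ij}=0$ otherwise.

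A *schedule* fills $[0,T]$ on every machine with complete, uninterrupted activities, so that no stock becomes negative. Its control is $\hat u_j(t)=1/m_j$ while $j$ is in process, and $0$ otherwise. This control is feasible for (1). The *integer SCLP* is to maximize the objective of (1) over schedules.

The network is fixed, and the input is $\rho$ in binary. For non-degenerate costs, in job shops and in networks with $\alpha>0$, we obtain the following for almost all large $\rho$, and eventually along every ray:

- A bound, independent of the horizon, on the distance between every optimal schedule and the fluid solution.
- Optimal schedules which are periodic in each interval of the fluid solution, apart from transients of bounded total length.
- An exact formula for the optimal value, evaluated in a bounded number of arithmetic operations.

Section 2 describes the two settings. Section 3 introduces the main concepts and states the results, and Section 4 proves the main theorem. Section 5 contains a small example, and a job shop which shows that the restrictions are needed. Section 6 discusses the method and its limits.

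## 2. Applications

### 2.1. Job shops with holding costs

A job shop has finitely many routes, which may revisit machines. Each step $k$ of a route has a buffer and an activity, which moves one job to the next buffer or out of the shop. An *order* $\nu$ gives the number of jobs waiting at the start of each route at time $0$. There are no arrivals. A job costs $h_k>0$ per unit time while it waits for or undergoes step $k$. We wish to finish all jobs at minimum cost.

With $c=G'h$, the cost is the sum over all operations of $c_k$ times the completion time. For fixed machine sequences the start times obey difference constraints with integer data, so integer start times lose nothing.

Let $W(\nu)$ be the total work in the order. An optimal schedule never idles all machines together before it is done, so it ends by time $W(\nu)$. We take $T=2W(\nu)$ and admit only schedules which finish all jobs. Their cost equals

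$$
Th'\alpha+\tfrac12\sum_k c_km_k\,\nu_{\mathrm{route}(k)}-\int_0^T(T-t)c'\hat u(t)\,dt ,
\tag{2}
$$

so this is an integer SCLP.

A piecewise constant optimal solution of (1) also empties the shop by time $W(\nu)$. Suppose that on some interval every machine had spare capacity while $x\ne0$. We could then carry a little of the most advanced fluid of a route out of the shop, and omit its later processing, at lower cost. So some machine is fully busy until the shop is empty.

In this setting an *instance* is the vector $\rho=(2W(\nu),\alpha(\nu))$ of an integer order $\nu\neq0$, and $\mathcal A$ is the cone of these vectors for real $\nu\ge0$.

### 2.2. Leontief systems with indivisible activities

General $G^\pm$ allow assembly, joint production, alternative processes and feedback. An execution of activity $j$ earns $c_j$ per unit time for the rest of the horizon, as in the input output example of [16]. In this setting an *instance* is an integer vector $\rho=(T,\alpha)>0$, and $\mathcal A$ is the non-negative orthant.

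All statements in Sections 3 and 4, except Theorem 2, apply to both settings.

## 3. Theory

### 3.1. Duality and the gap

We write dual functions in primal time. A dual solution consists of $p(t)\ge0$ and $r(t)$ such that

$$q(t)=G'\int_t^Tp(s)\,ds+H'r(t)-(T-t)c\ \ge0 .$$

For any feasible $\hat u,\hat x$ of (1), changing the order of integration gives

$$\int_0^T(T-t)c'\hat u\,dt=\int_0^T\big(p'(\alpha+at)+r'\mathbf 1\big)dt-\int_0^T\big(p'\hat x+q'\hat u\big)dt .$$

Suppose the dual solution is complementary to a feasible $u,x$. Then $u,x$ is optimal, and the *gap* of any schedule $\sigma$ is

$$
\Gamma(\sigma):=V(\rho)-\int_0^T(T-t)c'\hat u\,dt=\int_0^T\big(p'\hat x+q'\hat u\big)dt .
\tag{3}
$$

We write $U(t)=\int_0^tu$ and $\hat U(t)=\int_0^t\hat u$.

**Assumption 1 (Non-degenerate costs).** *Let $S$ be a set of activities and $Z$ a set of buffers. If $c_S'$ is a linear combination of the rows of $\begin{bmatrix}G_{ZS}\\ H_S\end{bmatrix}$, then this matrix has linearly independent columns.*

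This is a form of the dual half of the non-degeneracy assumption of [16]. We do not assume the primal half, which fails in job shops.

The assumption holds outside finitely many hyperplanes. Indeed, for each such matrix with dependent columns choose a kernel vector $z\ne0$. The idling columns are independent, so $z$ involves a non-idling activity, and it suffices that $c_S'z\ne0$. In a job shop the map from $h$ to the non-idling entries of $c$ is invertible, so only finitely many hyperplanes of holding costs are excluded.

### 3.2. Cells

Consider the primal and dual rates equations

$$Gu+\dot x=a,\quad Hu=\mathbf 1,\qquad G'p+H'\dot r-\dot q=c .$$

A sequence of $R$ bases gives complementary basic solutions $u^n,\dot x^n,p^n,\dot r^n,\dot q^n$, $n=1,\dots,R$. For interval lengths $\tau_n$ put $t_0=0$, $x^0=\alpha$, $q^R=0$ and

$$t_n=t_{n-1}+\tau_n,\qquad x^n=x^{n-1}+\tau_n\dot x^n,\qquad q^{n-1}=q^n+\tau_n\dot q^n .$$

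Suppose that for all $n$

$$
\begin{gathered}
\tau_n,u^n,p^n,x^n,q^n\ge0,\qquad t_R=T,\\
(p^n)'x^{n-1}=(p^n)'x^n=(u^n)'q^{n-1}=(u^n)'q^n=0 .
\end{gathered}
\tag{4}
$$

Using $u^n,p^n$ on $(t_{n-1},t_n)$ and interpolating $x,q$ linearly then gives complementary optimal solutions.

We use the following result of Weiss [16] (Theorems 4 and 6 and Corollary 3 of the 2002 manuscript). *If $a\ge0$, and $(a,\mathbf 1)$ and $c$ are in general position to the columns of their respective rates equations, then every $\rho\ge0$ admits a sequence of distinct bases and lengths satisfying (4).* His feasibility assumption holds here, because idling is feasible for the primal rates and $p=0$ with large $\dot r$ is feasible for the dual rates.

The conclusion extends to all $a\ge0$ and all $c$. Approach them by data in general position, and pass to a subsequence on which the bases are fixed and the lengths converge. Conditions (4) hold in the limit.

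**Proposition 1.** *The set $\mathcal A\setminus\{0\}$ is covered by finitely many* cells
$$\{\theta_1\rho^1+\dots+\theta_D\rho^D:\ \theta_1,\dots,\theta_D>0\},$$
*with linearly independent integer generators $\rho^l\in\mathcal A$. On the closure of a cell, (4) holds for one sequence of bases, with lengths $\tau_n(\rho)$ which are linear in $\rho$ and integer at the generators.*

*Proof.* For each of the finitely many sequences with $u^n,p^n\ge0$, the pairs $(\rho,\tau)$ with $\rho\in\mathcal A$ which satisfy (4) form a rational polyhedral cone. Choose integer generators for it. By Carathéodory's theorem, each $\rho\ne0$ in its projection is a positive combination of linearly independent $\rho$-parts of these generators. Define $\tau(\rho)$ by the same combination of their $\tau$-parts. □

Cells may have any dimension. In a cell we discard the intervals whose length is identically zero. Each of $\tau_n,x^n_k,q^n_j$ is a linear form, non-negative at the generators. Hence it either vanishes on the cell or is at least a positive constant times the *depth*

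$$d(\rho)=\min_l\theta_l .$$

In particular $\tau_n(\rho)\ge d(\rho)$. The coordinates $\theta_l$ of integer points have a common denominator.

Let $|\rho|$ be the sum of the entries of $\rho$. An instance is *deep* in a cell if $d(\rho)\ge|\rho|^{1-\eta}$. The constant $\eta>0$ depends only on $K$ and is fixed in Section 4.2.

### 3.3. Cycles and templates

At an integer time $t$, the *status* of a schedule lists the unfinished activities and their elapsed times. The *stock* $X(t)$ is counted after the completions and before the starts at $t$. Then

$$\hat x(t)=X(t)+\sum_{j\text{ unfinished}}\big((1-f_j)G_j^-+f_jG_j^+\big),$$

where $f_j$ is the elapsed fraction of $j$. Thus $\hat x-X$ is non-negative and depends only on the status.

A *move* from a status chooses an activity for each free machine. It is allowed if the stock covers their inputs, and it remains allowed with any larger stock. It determines $\hat u$ on the next unit slot, the next status, and the change of stock. A schedule is a word of $T$ moves.

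Fix a cell. An *$n$-cycle* is a non-empty word of moves which returns to its starting status and has average control $u^n$. An $n$-cycle of length $\ell$ changes the stock by $\ell\dot x^n$.

A *template* consists of:

- a schedule $\sigma$ for an instance $\rho$ in the cell;
- integer times $v_n\in[t_{n-1}(\rho),t_n(\rho)]$, $n=1,\dots,R$;
- $n$-cycles $w_n$, where $w_n$ can be executed from the status and stock of $\sigma$ at $v_n$;
- a common multiple $P$ of the lengths $|w_n|$.

It *applies* to $\rho+\beta$ if $\beta$ is a non-negative integer combination of $P\rho^1,\dots,P\rho^D$. The *stretched* word $\sigma^\beta$ is obtained by inserting $\tau_n(\beta)/|w_n|$ copies of $w_n$ at $v_n$, for every $n$.

Let $\mu_n$ be the time average of $(p^n)'\hat x$ over $w_n$, executed from $v_n$. With $t_n=t_n(\rho)$, define linear forms

$$
\lambda_n(\beta)=\mu_n\tau_n(\beta)+q^{n-1}(\beta)'\big(\hat U(v_n)-\hat U(t_{n-1})\big)+q^n(\beta)'\big(\hat U(t_n)-\hat U(v_n)\big).
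\tag{5}
$$

Put $\lambda=\sum_n\lambda_n$ and $\kappa=\Gamma(\sigma)-\lambda(\rho)$. The *coefficients* of the template are the numbers $\mu_n$, together with those increments of $\hat U_j$ in (5) which multiply a form that is not identically zero. All coefficients are non-negative.

**Proposition 2.** *The word $\sigma^\beta$ is a schedule for $\rho+\beta$, with gap $\lambda(\rho+\beta)+\kappa$.*

*Proof.* Put $v_0=0$ and $v_{R+1}=T$. The part of $\sigma$ between $v_n$ and $v_{n+1}$ is delayed by $t_n(\beta)$, and its stock is raised by $x^n(\beta)\ge0$. Each copy of $w_n$ starts with stock $X(v_n)$ plus a convex combination of $x^{n-1}(\beta)$ and $x^n(\beta)$. Hence all moves are allowed. In a job shop $x^R(\beta)=0$, so all jobs are finished.

The part between $v_n$ and $v_{n+1}$ keeps its position relative to the $n$th breakpoint. On it $p'\hat x$ is unchanged, by (4), and $q$ is raised by $q^n(\beta)$. The copies of $w_n$ lie in the $n$th interval of $\rho+\beta$ and use only activities with $u^n_j>0$. By (4) they have $q'\hat u=0$, and $p'\hat x$ has average $\mu_n$ on each. So (3) increases by $\lambda(\beta)$. □

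### 3.4. Main results

**Theorem 1.** *Fix a job shop or a network as in Section 2, with costs satisfying Assumption 1, and fix a cell. There are a constant $C$ and a finite list of templates such that the following hold for every instance $\rho$ which is deep in the cell and has $|\rho|\ge C$.*

*(i) Every optimal schedule satisfies $\|\hat U(t)-U(t)\|\le C$ for $0\le t\le T$.*

*(ii) An optimal schedule is obtained by stretching a listed template.*

*(iii) The optimal value of the integer SCLP is*
$$V(\rho)-\min\{\lambda(\rho)+\kappa\},$$
*where the minimum is over the listed templates which apply to $\rho$.*

The proof is completed in Section 4.5.

**Corollary 1.** *Under the assumptions of Theorem 1 there is an algorithm which, in a bounded number of arithmetic operations, either declines an instance or returns its optimal value and an optimal schedule in the form $\sigma^\beta$. It declines a fraction $O(M^{-\eta})$ of the instances with $|\rho|\le M$.*

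*Proof.* Store the cells and their lists. Testing depth and applicability and evaluating (iii) take a bounded number of operations, including division with remainder. Here $V$ is a quadratic form on each cell, and $1/\eta$ is an integer.

There are $\Theta(M^{\dim\mathcal A})$ instances with $|\rho|\le M$. In any cell, those which are not deep have all $\theta_l\le M$ and some $\theta_l<M^{1-\eta}$. There are $O(M^{\dim\mathcal A-\eta})$ of these. □

**Corollary 2.** *Fix a job shop whose holding costs satisfy Assumption 1, and any order $\nu$. Let $F(\nu)$ be its optimal fluid cost. There are a period $P$ and rational numbers $A_s,B_s$ such that, for all large $N$, the minimum holding cost of the order $N\nu$ is exactly*
$$F(\nu)N^2+A_sN+B_s,\qquad s=N\bmod P .$$
*Parts (i) and (ii) of Theorem 1 hold for all these orders. The analogous statement holds for the multiples of any instance of Section 2.2, under Assumption 1.*

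*Proof.* The instance $\rho$ lies in some cell, and $N\rho$ is deep in it for large $N$. Whether a given template applies to $N\rho$ is eventually periodic in $N$. A minimum of finitely many affine functions of $N$ is eventually affine. Now use (iii) and (2). □

The next theorem, proved in Section 5.2, shows that both restrictions matter. Total weighted completion time is the holding cost with $h$ constant along each route.

**Theorem 2.** *There is a job shop with unit processing times which has the following properties.*

*(i) For a fixed order $\nu$ and fixed positive weights, the minimum total weighted completion time of $N\nu$ is $AN^2+BN+4\sqrt{2N}+O(1)$, for constants $A,B$. Deciding whether it is at most a given number, with $N$ in binary, is PSPACE-complete.*

*(ii) There is a non-empty open set of holding costs such that, for every rational $h$ in it, the same decision problem for arbitrary orders in binary is PSPACE-complete. In particular this holds for some $h$ satisfying Assumption 1.*

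## 4. Construction of the Templates

We fix a cell and make Assumption 1. Unless indicated otherwise, constants depend only on the network, its costs and the cell. The letter $\delta$ denotes a positive constant.

### 4.1. A first bound on the gap

We start with a rounding argument, in the spirit of [3, 8].

**Proposition 3.** *If $d(\rho)$ is large enough, some schedule has gap $O(|\rho|^2/d(\rho))$.*

*Proof.* Let $C_0$ be a constant to be chosen, and put $\epsilon=C_1/d(\rho)$, with $C_1$ large in terms of $C_0$. There is a start-up of bounded length $s_0$ after which all machines are free and

$$X(s_0)\ge(1-\epsilon)\alpha+C_0\mathbf 1 .$$

If $\alpha>0$ then $\alpha_k\ge d(\rho)$, and we take $s_0=0$. In a job shop, ignore the routes with no jobs, and bring $C_0$ jobs, one at a time, to each later buffer of the other routes.

For each non-idling $j$, release its $i$th execution at $s_0$ plus the first integer time at which $(1-\epsilon)U_j\ge i$. Each machine serves released executions in order of release, and idles when there are none. Omit executions which would end after $T$.

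Since $Hu=\mathbf 1$, the work released to a machine in any interval exceeds the length of the interval by at most a constant. Hence each execution ends within a constant time of its release. The numbers of starts and of completions of $j$ between $s_0$ and $s_0+t$ therefore differ from $(1-\epsilon)U_j(t)$ by at most a constant which does not depend on $C_0$. As $a\ge0$, the stock after the starts at $s_0+t$ is at least $(1-\epsilon)x(t)+(C_0-O(1))\mathbf 1$. Choose $C_0$ to make this non-negative.

In a job shop, $O(\epsilon|\rho|)$ jobs remain at time $W(\nu)+O(1)$. Finish them one at a time, which for small $\epsilon$ is done before $T$.

In both settings $\hat U-U=O(\epsilon|\rho|)$. The objective equals $\int c'\hat U\,dt$, so the gap is $O(\epsilon|\rho|^2)$. □

### 4.2. The graph of an interval

Fix an interval $n$ and a schedule $\sigma$. Write $p=p^n$ and $\tau=\tau_n$, and let

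$$Z=\{k:p_k>0\},\qquad S=\{j:\dot q^n_j=0\}.$$

Then $c_S=G_{ZS}'p_Z+H_S'\dot r^n$. By Assumption 1,

$$
\begin{bmatrix}G_{ZS}\\H_S\end{bmatrix}\ \text{has linearly independent columns.}
\tag{6}
$$

Call a move, or its slot, *pure* if its control is supported on $S$. Form a directed graph whose nodes are the pairs (status, $X_Z$) with $X_Z\ge0$ integer. Its edges are the pure moves whose inputs from $Z$ are covered by $X_Z$. The *weight* of an edge is the integral of $p'\hat x$ over its slot.

The weight is at least half the value of $p'X$ at the tail of the edge. So although the graph may be infinite, it has only $O((1+M)^K)$ edges of weight at most $M$.

**Proposition 4.** *Every closed walk in this graph is an $n$-cycle.*

*Proof.* Its average control $\bar u$ is supported on $S$ and satisfies $(G\bar u)_Z=a_Z$ and $H\bar u=\mathbf 1$. By (4), $u^n$ has the same properties. By (6), $\bar u=u^n$. □

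Long cheap walks in a finite graph are governed by cycles of minimum mean weight; see for example [5]. Here there is a further difficulty. The graph ignores the buffers outside $Z$, so a cycle extracted from a walk need not be executable. The next proposition deals with this.

We say that a simple cycle of the graph is *available* at an integer time $v$ if it passes through the node of $\sigma$ at $v$ and can be executed from there with the full stock $X(v)$.

**Proposition 5.** *There is an integer $b\ge1$, depending only on $K$, with the following property. Let $[s,s']$ consist of pure slots of $\sigma$, and let $M\ge0$. If no simple cycle of mean weight less than $M$ is available at any time in $[s,s']$, then*
$$\int_s^{s'}(M-p'\hat x)\,dt\le O\big((1+M)^b\big).$$

*Proof.* Call a simple cycle *cheap* if its mean weight is less than $M$. More than half of its edges have weight less than $2M$. So its length is at most an integer $\Lambda=O((1+M)^K)$, and each of its edges has weight at most $\Lambda M$. Hence the set $E$ of edges which lie on cheap cycles has size polynomial in $M$.

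For each edge of $E$, mark the first slot and the last $\Lambda$ slots of $[s,s']$ in which $\sigma$ uses it. The marked slots cut $[s,s']$ into polynomially many unmarked pieces. We claim that no piece contains all the edges of a cheap cycle.

By Proposition 4, on $[s,s']$ the vector $X(t)-t\dot x^n$ depends only on the node $\xi$ visited at $t$. Call it $\phi(\xi)$. An edge from $\xi$ to $\xi'$ which is used in $[s,s']$ changes the stock by $\phi(\xi')-\phi(\xi)+\dot x^n$.

Suppose a piece contains all the edges of a cheap cycle. Start this cycle at a time $v$ at which the piece uses one of them. If the cycle reaches its edge $e$, with tail $\xi$, at time $t$, then $v\le t<v+\Lambda$ and the stock is $\phi(\xi)+t\dot x^n$. By the marking, $\sigma$ itself uses $e$ at a time before $v$, and at a time no earlier than $v+\Lambda-1$. At those two times the stock is given by the same affine expression, and $e$ is allowed. Hence $e$ is allowed at time $t$. So the cycle is available at $v$, a contradiction. This proves the claim.

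Decompose each piece into simple cycles and one simple path. The cycles contribute at most $0$ to the integral. The path has $O((1+M)^K)$ edges of weight less than $M$. Each such edge, and each marked slot, contributes at most $M$. The total is polynomial in $M$. □

The proof also shows that only finitely many simple cycles have mean weight below a given bound. We now fix

$$\eta=\frac1{4b+4}.$$

### 4.3. The template of an optimal schedule

The prices $q(t)$ change with time, so the gap is not yet the weight of a walk. We remove this dependence as follows. For $t_{n-1}\le t\le t_n$ define

$$
Q(t)=\frac1\tau\Big[(q^{n-1})'\big(\hat U(t)-\hat U(t_{n-1})\big)+(q^n)'\big(\hat U(t_n)-\hat U(t)\big)\Big]\ \ge0 .
$$

Since $q$ is the linear interpolation of $q^{n-1}$ and $q^n$, changing the order of integration gives $\int Q\,dt=\int q'\hat u\,dt$ over the interval. The contribution of the interval to the gap is therefore

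$$
\Gamma_n=\int_{t_{n-1}}^{t_n}\big(p'\hat x+Q\big)\,dt,\qquad\text{and}\qquad \frac{dQ}{dt}=(\dot q^n)'\hat u .
\tag{7}
$$

In particular $Q$ is constant on each *pure run*, by which we mean a maximal sequence of consecutive pure slots inside the interval.

A *candidate* is an integer time $v$ in the interval together with a simple cycle available at $v$. Its *level* is $\mu+Q(v)$, where $\mu$ is the mean weight of the cycle. Let $M^*$ be the least level, with $M^*=\infty$ if there is no candidate. If $(v_n,w_n)$ is a candidate of least level, then by (5)

$$
\lambda_n(\rho)=\tau M^* .
\tag{8}
$$

A *best template* of $\sigma$ uses a candidate of least level in every interval.

**Proposition 6.** *Let $\rho$ be deep and large enough, and let $\sigma$ be optimal. Then $\sigma$ has a best template, and for every $n$:*

*(a) $\Gamma_n\ge\lambda_n(\rho)-d(\rho)$.*

*(b) If the coefficients of the template are at most $L$, then $\Gamma_n\ge\lambda_n(\rho)-C(L)$, where $C(L)$ does not depend on $\rho$ or $\sigma$.*

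*Proof.* By Proposition 3, $\Gamma=\Gamma(\sigma)=O(|\rho|^{1+\eta})$.

For $j\notin S$, the price $q_j$ is non-negative on the interval and has a fixed non-zero slope. So an impure slot at distance $s$ from the nearer endpoint contributes at least $\delta s$ to (3). It follows that the interval has $O(1+\sqrt\Gamma)$ impure slots and pure runs. There are also at most two partial slots at its ends.

Let $M=\min(M^*,1+\Gamma/\tau)$, so that $M=O(|\rho|^{2\eta})$. On a pure run no simple cycle of mean less than $M-Q$ is available. Apply Proposition 5 to the runs with $Q\le M$. On the other runs $M-Q-p'\hat x$ is negative, and on the remaining slots it is at most $M$. By (7),

$$
\tau M-\Gamma_n\le O\big((1+\sqrt\Gamma)(1+M)^b\big)=O\big(|\rho|^{1-3\eta/2}\big).
$$

For large $\rho$ this is less than $d(\rho)\le\tau$. If $M$ were equal to $1+\Gamma/\tau$, the left side would be at least $\tau$. Hence $M=M^*<\infty$, and (8) gives (a).

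For (b), let $\iota(t)$ be the number of whole impure slots between $t$ and $v_n$. For $t<v_n$,

$$
Q(t)-Q(v_n)=\sum_{j\notin S}\frac{q^n_j-q^{n-1}_j}{\tau}\big(\hat U_j(v_n)-\hat U_j(t)\big).
$$

The fractions are the fixed non-zero numbers $-\dot q_j^n$. If $q^{n-1}_j=0$, the fraction is positive. If $q^{n-1}_j>0$, the increment of $\hat U_j$ is at most a coefficient of the template, hence at most $L$. The case $t>v_n$ is symmetric, with $q^n$ in place of $q^{n-1}$. Since also $\mu_n\le L$, we obtain

$$
Q(t)-M^*\ge\delta\,\iota(t)-O(L).
\tag{9}
$$

Thus $M^*-Q\le O(L)$ throughout, and $M^*-Q$ is positive on only $O(1+L)$ of the pure runs and remaining slots. Proposition 5 now bounds $\int(M^*-Q-p'\hat x)\,dt=\lambda_n(\rho)-\Gamma_n$ by a function of $L$. □

### 4.4. Best templates are bounded

We use Dickson's lemma [9]: a subset of $\mathbb Z_+^m$ has finitely many minimal elements, and each of its elements lies above one of them.

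For each $n$ and each status, consider the stocks from which some $n$-cycle can be executed. For each minimal such stock choose one such cycle. We call these finitely many cycles the *reserve cycles*. Wherever some $n$-cycle can be executed, a reserve $n$-cycle can be executed too.

**Proposition 7.** *Over all deep and large enough instances, all optimal schedules and all their best templates, the coefficients and $\kappa$ take only finitely many values.*

*Proof.* Each coefficient takes finitely many values in any bounded set. For $\mu_n$ this was noted after Proposition 5, and the other coefficients have a common denominator. The gaps also have a common denominator. So it is enough to prove boundedness.

Suppose the coefficients or $\kappa$ are unbounded. Take a sequence of instances $\rho_i$, optimal schedules $\sigma_i$ and best templates with data $\lambda^{(i)},\kappa_i$, along which a coefficient or $|\kappa_i|$ tends to infinity. Each instance has finitely many schedules, so $|\rho_i|\to\infty$ and $d(\rho_i)\to\infty$. Pass to a subsequence on which:

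- each coefficient is constant or tends to infinity;
- in each interval where $\mu_n$ is constant, the length of $w_n$ is constant.

Let $P$ be a common multiple of these constant lengths and of the lengths of the reserve cycles. Pass to a further subsequence, renumbered from $1$, on which all coordinates $\theta_l$ of $\rho_i-\rho_1$ are non-negative multiples of $P$.

In the template of $\sigma_1$, replace $w_n$ by a reserve cycle in each interval where $\mu_n\to\infty$. The resulting template, with period $P$ and data $\tilde\lambda,\tilde\kappa$, applies to every $\rho_i$. By Proposition 2 and optimality,

$$
\Gamma(\sigma_i)\le\tilde\lambda(\rho_i)+\tilde\kappa .
\tag{10}
$$

Its coefficients agree with those of $\lambda^{(i)}$ wherever the latter are constant.

Suppose some coefficient tends to infinity. Every coefficient multiplies a form whose value at $\rho_i$ is at least $\delta d(\rho_i)$. Hence

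$$\big(\lambda^{(i)}(\rho_i)-\tilde\lambda(\rho_i)\big)/d(\rho_i)\to\infty .$$

But $\Gamma(\sigma_i)\ge\lambda^{(i)}(\rho_i)-R\,d(\rho_i)$ by Proposition 6(a). This contradicts (10).

So all coefficients are constant, and $\lambda^{(i)}=\tilde\lambda$. Then $\kappa_i$ is bounded above by (10) and below by Proposition 6(b), again a contradiction. □

### 4.5. Completing the proof of Theorem 1

*Proof of (ii) and (iii).* By Proposition 7 the means $\mu_n$ are bounded, so best templates use only finitely many cycles. Give all of them one period $P$.

For each deep and large enough instance choose an optimal schedule and a best template. Define the *type* of the instance to consist of the coefficients, $\kappa$, and the residues of $\theta_1,\dots,\theta_D$ modulo $P$. There are finitely many types. By Dickson's lemma, each type has finitely many instances which are minimal in the coordinates $\theta$. List their templates.

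Any deep and large enough $\rho$ lies above a listed instance of its own type, so that template applies to $\rho$. By Proposition 2 the stretched schedule has gap $\lambda(\rho)+\kappa$. Since the types agree, this is the optimal gap of $\rho$, which proves (ii). Every other applicable template also gives a schedule, which proves (iii).

*Proof of (i).* Take any optimal schedule and a best template. The numbers

$$\Gamma_n-\lambda_n(\rho)=\int_{t_{n-1}}^{t_n}(p'\hat x+Q-M^*)\,dt$$

are bounded below, by Propositions 6(b) and 7. Their sum $\kappa$ is bounded. So each is bounded above.

By (9) and Proposition 5, the contribution of any pure run or remaining slot to this integral is bounded below, and all but a bounded number of these contributions are non-negative. The $i$th impure slot on either side of $v_n$ contributes at least $\delta i-O(1)$. Hence the number of impure slots is bounded.

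Now single out any one pure slot, and apply Proposition 5 separately to the parts of its run before and after it. The integral is then at least the weight of that slot minus a constant. So these weights are bounded. As there are boundedly many other slots, $\hat x_Z$ is bounded throughout the interval.

For $t$ in the interval let $z=(\hat U-U)(t)-(\hat U-U)(t_{n-1})$. We have $Hz=0$. We have $z_j=O(1)$ for $j\notin S$, because $u^n_j=0$ for these $j$. Finally $(Gz)_Z=O(1)$, because $x_Z=0$. By (6), $z=O(1)$. Summing over the intervals proves (i). □

## 5. Examples

### 5.1. A single buffer

Take one buffer with $a=1$ and one machine. Its only non-idling activity lasts one unit of time, consumes two units of stock, and has $c=2$. Assumption 1 holds. Let $T>\alpha\ge1$.

The fluid works at rate $1$ until time $\alpha$ and at rate $1/2$ afterwards. In the first interval $p=0$ and idling has price $2(\alpha-t)$. In the second, $p=1$ and $q=0$.

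Working whenever possible maximizes $\hat U$ of this activity at all times, so it is optimal. It brings the stock down to $1$ at time $\alpha-1$, and then alternates idling and work. The first cycle is (work), with $\mu_1=0$. The second is (work, idle), with $\mu_2=3/2$. The single impure slot $[\alpha-1,\alpha]$ contributes $1$. The optimal value is exactly

$$V(T,\alpha)-\tfrac32(T-\alpha)-1 .$$

### 5.2. A hard job shop: proof of Theorem 2

Both problems are in PSPACE. One guesses the schedule move by move, keeping time, stock and cost in binary, and applies Savitch's theorem.

For hardness we pass from a counter machine to a graph, then to words, and then to a shop. The simulation of zero tests by counting is due to Czerwiński et al. [7], and we use the sweeps of Lasota [14]. PSPACE-hardness for a fixed counter system without zero tests was shown in [10]. Notation in this subsection is local.

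**The counter machine.** Take a PSPACE-complete set $Y$ of integers in binary which is decidable in linear space. By storing the tape in counters [11], a deterministic counter machine decides whether $y\in Y$ in $(y+2)^{O(1)}$ steps.

Precede it by repeated halving, which recovers $y$ from $k=2^s(2y+1)$. Add a reservoir counter which receives every decrement and supplies every increment, and add one unused counter. Take $s$ to be a sufficiently large multiple of $\lceil\log_2(y+2)\rceil$.

The resulting machine has counters $1,\dots,m$, starts at $(k,0,\dots,0)$, and conserves their sum. It accepts if and only if $y\in Y$. It takes $O(k)$ steps, and at most $k$ of its tests find a zero.

**The graph.** Edges carry one of the *actions* $+_z,-_z$ ($z=0,\dots,m$), tick, fee, nop, start, stop. A *payment* is a path labelled $+_0$, fee, $-_0$.

A *test* of a counter lists the counters $1,\dots,m$ as $z_1,\dots,z_m$, with the tested one first, and makes one payment. Then, for $i=2,\dots,m$ in turn, a loop may repeatedly move a unit from $z_i$ to $z_{i-1}$. After that, for $i=m,\dots,2$ in turn, a loop may repeatedly move a unit from $z_{i-1}$ to $z_i$. Every unit moved produces one tick.

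If the counters sum to $B$, each sweep produces at most $B$ ticks. A total of $2B$ is possible exactly when the tested counter is zero, and then all counters are restored.

The graph has the following parts, joined in order by nop edges:

1. An initial vertex with a start loop.
2. A loop consisting of $+_1$ and a payment.
3. The program of the counter machine, with each zero branch replaced by a test and each non-zero branch guarded by its decrement. It is left from the accepting state. It may instead be bypassed, for one payment.
4. A loop which tests the unused counter.
5. A vertex with loops nop, fee, $+_z$, $-_z$ ($z\ge1$), and a two-edge loop $+_0,-_0$.
6. A final vertex with a stop loop.

A *run* is a walk from the initial to the final vertex on which the counters, starting at zero, stay non-negative. Let $g(N)$ be the least number of payments in a run with $N$ ticks.

A run with $B$ passes through part 2 and $C$ tests has $N\le2BC$ and at least $B+C$ payments. Conversely, take $B=\lceil\sqrt{N/2}\rceil$, the bypass, and at most $B$ tests, the last possibly incomplete. Hence

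$$
\sqrt{2N}\le g(N)\le\sqrt{2N}+3 .
\tag{11}
$$

For $N=2k^2$, a run with at most $2k$ payments must avoid the bypass, have $B=C=k$, and produce $2k$ ticks in every test. It therefore simulates the machine correctly. Conversely, an accepting computation can be padded to $k$ tests in part 4. Thus

$$
g(2k^2)\le2k\iff y\in Y .
\tag{12}
$$

The runs constructed for (11) and (12) have at most $C_1N$ edges, for an integer constant $C_1$.

**The words.** Delete the vertices which lie on no walk from the initial to the final vertex. Add a return edge, with no action, from the final vertex to the initial one. The graph is now strongly connected.

The letters are the edges, the actions, a filler $\#$ and a padding letter $\bot$. We impose the following rules, each of which forbids pairs of letters at distance one or two:

- An edge is followed by its action or by $\#$.
- An action or $\#$ is followed by an edge or by $\bot$, and $\bot$ is followed only by $\bot$.
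- Two edges at distance two are consecutive in the graph.
- No action occurs two places after $\#$.

Choose an integer circulation $f$ with all $f_e$ sufficiently large. Take $Nf_e$ copies of each edge $e$, $N$ ticks, and $C_1N$ copies of every other action. Add copies of $\#$ until edges and non-edges are equally many. Let $n=2N\sum f_e$ be the total, and take $n'\ge1$ copies of $\bot$.

A word on these letters which obeys the rules has the form (edge, non-edge)$^{n/2}\bot^{n'}$. Its actions label an initial part of a walk. This part contains start and stop and avoids the return edge. So it leads from the initial to the final vertex, and it has $N$ ticks.

Conversely, take a run with $N$ ticks and at most $C_1N$ edges. The loops in parts 1, 5 and 6 bring it to the prescribed action counts without new payments. Close it by the return edge. Then use the remaining edges in an Euler tour, and put $\#$ after each of these added edges. This gives a word which obeys the rules.

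In such a word, each $+_0$ is followed by $-_0$ at distance four in a payment, and at distance two otherwise.

**The shop.** There is a *letter job* for each copy of a letter, and there are $C_1N$ *token jobs* for each counter $z=0,\dots,m$. All routes have the same number $L$ of unit steps.

- Letter jobs use a machine IN at step $1$ and a machine OUT at step $L$.
- Each forbidden pair, $a$ followed by $b$ at distance $e\in\{1,2\}$, has its own machine and its own block of steps $\ell,\ell+1,\ell+2$. Type $a$ visits this machine at step $\ell+e$, and type $b$ at step $\ell$.
- Each counter has machines $M_z^+,M_z^-$, at two consecutive steps of its own. Machine $M_z^\pm$ is visited by the tokens of $z$ and by all letter jobs except those of type $\pm_z$.
- Every other step uses a machine private to that job type and step.

The *date* of an operation at step $\ell$ which ends at time $t$ is $t-\ell+1$. Dates are positive integers and do not decrease along a route. On IN, OUT and each $M_z^\pm$ they are distinct.

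Call $\bot$ jobs *light*, with $\omega=1$, and all other jobs *heavy*, with $\omega=2$. Call OUT, $M_0^+$ and $M_1^-,\dots,M_m^-$ *charged*. Each charged machine serves $n$ heavy and $n'$ light jobs. The weight of a job is $\omega$ times the number of charged machines on its route, which is positive.

Put $\Delta(n)=n(n+1)/2$. The total weighted completion time is

$$(L-1)\cdot(\text{total weight})+(m+2)\big(\Delta(n)+\Delta(n+n')\big)+E,$$

where the *excess* $E$ is the sum of three non-negative terms for each charged machine:

- the sum of all dates on it, minus $\Delta(n+n')$;
- the sum of the heavy dates on it, minus $\Delta(n)$;
- the sum over its jobs of $\omega$ times the difference between the job's last date and its date on this machine.

Hence OUT is busy at all dates up to $n+n'-E$, and every heavy job has last date at most $n+E$.

Suppose $2E<n'$. By induction on $t\le n+n'-E$, the job on OUT at date $t$ was on IN at date $t$, because the earlier dates on IN are taken. So all its dates equal $t$. These jobs spell a word which obeys the rules, since a forbidden pair would collide on its machine. The word contains all heavy letters and at least one $\bot$, so the heavy letters occupy its first $n$ places.

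Tokens finish by date $n+E$. So they can use $M_z^\pm$ only at the places of the letter $\pm_z$, and they use all these places. Each token visits $M_z^+$ before $M_z^-$. Hence counter $z$ stays non-negative, and the word encodes a run. The tokens of counter $0$ then contribute to the third term for $M_0^+$, giving

$$
E\ge4C_1N+4\cdot(\text{number of payments}).
\tag{13}
$$

Conversely, a word encoding a run gives a schedule with equality in (13). The letter in place $t$ gets date $t$ throughout. The $i$th token of $z$ gets the date of the $i$th $+_z$ up to and including $M_z^+$, and the date of the $i$th $-_z$ afterwards.

*Proof of (i).* Take $n'=C_2N$, with $C_2$ so large that $n'/2>4C_1N+4(\sqrt{2N}+3)$ for all $N\ge1$. The order is $N\nu$ for a fixed $\nu$. By (11) and (13) the least excess is $4C_1N+4\sqrt{2N}+O(1)$. For $N=2k^2$, by (12), it is at most $4C_1N+8k$ if and only if $y\in Y$.

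*Proof of (ii).* Let $N=2k^2$. Replace all but $2k$ of the fee letters by $\#$, so that a word can contain at most $2k$ payments. If $y\in Y$, some schedule has $E=O(N)$. Otherwise every schedule has $E\ge n'/2$.

Add $\epsilon_j>0$ to the cost coefficient $c_j$ of each operation, with sum less than $1/2$ along each route. These choices form an open set of positive holding costs. Apart from a known function of the order, the cost is now $E+E'$, where $E'$ is the sum over all operations of $\epsilon_j$ times the date.

Let $\bar\epsilon$ be the sum of the $\epsilon_j$ on the light route, and put $E_0=\bar\epsilon(\Delta(n+n')-\Delta(n))$. The heavy dates on IN sum to no more than those on OUT, hence to at most $\Delta(n)+E$. So the light dates on IN sum to at least $\Delta(n+n')-\Delta(n)-E$. Therefore $E'\ge E_0-E/2$.

If $y\notin Y$, every schedule has $E+E'\ge E_0+n'/4$. If $y\in Y$, the schedule above has $E+E'=E_0+O(N^2)$, with a constant independent of $n'$. Taking $n'$ to be a large constant multiple of $N^2$ separates the two cases. □

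## 6. Discussion and Extensions

### 6.1. Some insights

In [16] non-degeneracy is needed for the pivots, but any fluid problem can be solved after a perturbation. For schedules this is no longer so. The optimal cost in Theorem 2(i) has a term of order $\sqrt N$ and is PSPACE-hard to compute. By Corollary 2, arbitrarily small changes of the holding costs make it eventually a quasi-polynomial.

Unlike Gomory's correction, ours grows linearly, and (5) shows its two sources. The terms $\mu_n\tau_n$ pay for stock which must be held in buffers that the fluid keeps empty. The remaining terms pay for the bounded number of unprofitable operations, including idling, needed to pass from one cycle to the next. Both are of order $N$, so the cycles cannot in general be optimized one interval at a time.

Assumption 1 enters only through (6). Theorem 1 therefore holds in any cell whose intervals satisfy (6), even if the costs are degenerate elsewhere.

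### 6.2. Limits and open questions

*Size of the constants.* The proof gives no bound on $C$ or on the list, and Corollary 1 asserts only that an algorithm exists for each fixed network. One can dispense with the stored list by trying all templates of total length and initial stock at most $\log\log|\rho|$. This takes time polynomial in $\log|\rho|$ and is exact for all sufficiently large deep instances. We have no bound on how large they must be.

*Degenerate costs.* Total weighted completion time is in general degenerate. So are pure holding costs $c=G'h$ in networks with more non-idling activities than buffers. Theorem 2(i) rules out an extension of Corollary 2 to all such costs. It remains open whether the optimal cost then always has a linear second term, up to $o(N)$, on each residue class of some modulus.

*The exceptional instances.* The hard orders in Theorem 2(ii) lie within $O(\sqrt{|\rho|})$ of a boundary ray of $\mathcal A$, while Theorem 1 requires depth $|\rho|^{1-\eta}$. We do not know the true threshold.
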